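# Achievable Region of Frame-Based Mobile Edge Caching: A Uniform Volume Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frame-based mobile edge caching (MEC), a base station uses frames of $N$ slots to refresh $M$ messages and to serve requests that need between $1$ and $K$ slots. A transmission cannot be split between frames, so some arrival rates with total load below $N$ admit no schedule with finite age of information (AoI) and service delay. This paper studies the volume fraction $\delta$ of such rates, assuming that each transmission fits in a frame and that arrivals are i.i.d. with finite variance. First, we show that every load below $N$ is achievable when the loads of the $K$ request sizes are within a factor of two of each other, and that this factor is optimal. Next, for all $M$ and $K\le N$, we determine $\delta^{1/\gamma}$ up to absolute constant factors, where the explicit exponent $\gamma$ is governed by the least non-divisor of $N$ for short requests and by parity for long ones. Finally, we deduce that $\delta=O(N^{-2})$ uniformly in $M$ and $K$, and that this order is attained. In particular, the master knapsack polytope misses a fraction $(1+o(1))N^{-2}$ of the volume of its linear relaxation.

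## I. Introduction

An edge cache that holds time-sensitive messages must divide its airtime between fetching new versions and answering users. Before AoI can be traded against delay, one has to know which request rates allow both to be finite. Li, Huang, Qin, and Yang [1] call this set the achievable region. In their model, the number of slots that a request needs depends on its message and its channel, and all those slots must lie in one frame.

The simplest admission rule accepts any traffic whose mean slot demand is below the frame length. This rule can fail badly, since requests slightly longer than half a frame waste almost half of the slots. It is natural to expect that the rule is accurate only when frames are much longer than requests. We ask how long the frame must be, relative to the request sizes and the number of messages, for the rule to be correct on almost all rates. The answer is that no such relation is needed: the rule becomes correct on almost all rates as $N$ grows, even if one request may fill the whole frame.

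### A. Related Works

The closest work is [1]. It compares the achievable region with the simplex defined by the load constraint, and shows that their volume ratio tends to one when $N\to\infty$ with all other parameters fixed. For uploads of at most $\hat K$ slots, its argument gives the lower bound
$$\Big(1-\frac{\hat K+K(K+1)/2}{N}\Big)_+^{MK}\tag{1}$$
on this ratio. The bound tends to one only if $MK^3=o(N)$, and it vanishes once $K\ge\sqrt{2N}$.

The same geometry appears in stochastic bin packing. Courcoubetis and Weber [2] characterized perfectly packable size distributions by a cone, and Csirik et al. [3] gave a pseudopolynomial membership test. The perfect packing theorem of Coffman et al. [4] implies that this cone contains every nonincreasing distribution. However, for fixed $M$, nonincreasing profiles occupy a vanishing share of the simplex as $K$ grows.

In integer programming, the facets of group, knapsack, and partition polyhedra are described by subadditive functions [5]–[7]. Shlyk [8] observed numerically that the small divisors of $N$ affect the number of vertices of the partition polytope. Volume is an established measure of the quality of a relaxation [9], [10], but we are not aware of an earlier asymptotic formula for the volume of the master knapsack polytope.

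### B. Main Contributions

Let $\delta$ be the fraction of the simplex that is not achievable, and let $d$ be the least positive integer that does not divide $N$. Assuming $K,\hat K\le N$ and i.i.d. arrivals of finite variance, we obtain the following results.

- We prove that the load constraint, in strict form, is sufficient whenever the loads of the $K$ sizes differ by a factor of at most two. No monotonicity is needed, and the factor cannot be increased.
- We prove that $\delta=0$ exactly when $K<d$. Otherwise $\delta^{1/\gamma}=\Theta(L/N)$ with absolute constants, where
$$(L,\gamma)\triangleq\begin{cases}\big(K,\ 1+M(K-\lfloor K/d\rfloor)\big),&K\le N/2+1,\\[2pt] \big(N+1-K,\ 1+M\lceil (N+1-K)/2\rceil\big),&K>N/2+1.\end{cases}\tag{2}$$
Moreover, $\delta^{1/\gamma}$ is bounded away from one.
- We deduce that $\delta=O(N^{-2})$ uniformly in $M$ and $K$. For fixed $M$, the largest loss over $K$ is asymptotic to $\binom{2M}{M+1}N^{-M-1}$.

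Section II recalls the model. Section III reduces the problem to a packing question and proves the factor-two condition. Section IV establishes the volume law, Section V evaluates an example, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [1], writing $K$ for its $\bar K$ and $[n]$ for $\{1,\dots,n\}$.

### A. System Model

*1) Transmission model:* Queue $(m,k)\in[M]\times[K]$ holds the requests for message $m$ that need $k$ slots, and its length in frame $t$ is $q_{m,k}(t)$. Uploading message $m$ takes $\kappa_m(t)\le\hat K$ slots. A causal, possibly randomized policy chooses upload indicators $u_m(t)\in\{0,1\}$ and integers $0\le a_{m,k}(t)\le q_{m,k}(t)$ such that
$$\sum_m\kappa_m(t)u_m(t)+\sum_{m,k}k\,a_{m,k}(t)\le N.$$
Throughout the paper, $K\le N$ and $\hat K\le N$.

*2) Information update model:* The queues start empty. The ages $x_m(t)$ and the queues evolve as
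$$x_m(t+1)=(1-u_m(t))x_m(t)+1,\qquad q_{m,k}(t+1)=q_{m,k}(t)-a_{m,k}(t)+c_{m,k}(t).$$
The arrival matrices $(c_{m,k}(t))$ are i.i.d. over $t$, with mean $\boldsymbol\lambda=(\lambda_{m,k})$ and finite variances. One such arrival law is fixed for each $\boldsymbol\lambda$.

### B. Problem Formulation

For a weight $V>0$, the AoI-delay cost of [1], taken in expectation, is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{m,k}\mathbb E\big[Va_{m,k}(t)(x_m(t)+1)+\lambda_{m,k}q_{m,k}(t)\big].$$
The achievable region $\mu(N)$ consists of the matrices $\boldsymbol\lambda$ for which some policy makes this cost finite. It lies in the simplex
$$\hat\mu(N)\triangleq\Big\{\boldsymbol\lambda\ge0:\ \sum_{m,k}k\lambda_{m,k}\le N\Big\}.$$
Our goal is to estimate, for all parameter values,
$$\delta=\delta(N,K,M)\triangleq1-\frac{\operatorname{Vol}(\mu(N))}{\operatorname{Vol}(\hat\mu(N))}.$$

*Remark II.1:* A uniform point of $\hat\mu(N)$ leaves $N/(MK+1)$ spare slots per frame on average. When $K$ is comparable to $N$, this is a bounded number. Rounding losses therefore cannot be absorbed, and the frames must be packed essentially perfectly.

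## III. Achievable Region Analyses

We first express $\delta$ as a packing probability. We then describe the obstructions to packing and derive a sufficient condition for achievability.

*1) Reduction to packing:* A *configuration* is a vector $\boldsymbol a\in\mathbb Z_{\ge0}^K$ with $\sum_kka_k\le N$, and it is *full* if equality holds. Let $\mathcal P$ be the convex hull of all configurations, and let $\mathcal C_K$ be the convex cone generated by the full ones. Put $\lambda_k\triangleq\sum_m\lambda_{m,k}$ and $\bar{\boldsymbol\lambda}\triangleq(\lambda_k)_{k\in[K]}$.

Let $G_1,\dots,G_K$ be independent gamma variables of unit scale, with shapes $\alpha_1=M+1$ and $\alpha_k=M$ for $k\ge2$. Define
$$\boldsymbol z\triangleq(G_k/k)_{k\in[K]},\qquad S\triangleq\sum_kG_k.$$

**Proposition III.1:** *If $\boldsymbol\lambda$ is achievable, then $\bar{\boldsymbol\lambda}\in\mathcal P$. If $(1+\epsilon)\bar{\boldsymbol\lambda}\in\mathcal P$ for some $\epsilon>0$, then $\boldsymbol\lambda$ is achievable. Moreover, $\delta=\Pr\{\boldsymbol z\notin\mathcal C_K\}$.*

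*Proof:* See Appendix A, whose first two parts follow the usual stability argument [11]. ∎

*2) Obstructions to packing:* A function $f$ on $\mathbb Z_{\ge0}$ is *subadditive* if $f(0)=0$ and $f(i+j)\le f(i)+f(j)$ for all $i,j$.

**Definition III.1:** A *certificate* is a subadditive function $g:\mathbb Z_{\ge0}\to[0,1]$ such that $g(N)=1$ and $g(p)=0$ for some $p\in[K]$.

**Proposition III.2:** *If $\boldsymbol y\in\mathbb R^K_{\ge0}\setminus\mathcal C_K$, then some certificate satisfies*
$$\sum_{k\le K}g(k)y_k<\frac1N\sum_{k\le K}ky_k.\tag{3}$$
*Moreover, every subadditive $f$ satisfies*
$$\sum_{k\le j}f(k)\ge\frac{j(j+1)}{2n}f(n),\qquad1\le j\le n.\tag{4}$$

*Proof:* See Appendix B. ∎

Both statements are known in substance. The first is subadditive duality [5], [6], and the second is the fractional dual of the perfect packing theorem [4].

**Theorem III.1:** *Every $\boldsymbol y\ge0$ with $\max_kky_k\le2\min_kky_k$ belongs to $\mathcal C_K$. Consequently, $\boldsymbol\lambda$ is achievable whenever*
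$$\sum_kk\lambda_k<N\qquad\text{and}\qquad\max_{k\in[K]}k\lambda_k\le2\min_{k\in[K]}k\lambda_k.$$
*No constant larger than $2$ has this property for all $K\le N$.*

*Sketch of proof:* We apply (4) to $f(k)=g(k)-k/N$, once with $n=N$ and once with $n=j$. Under the weights $1/k$, the positive part of $f$ is then at least twice its negative part, which excludes (3). Appendix B gives the details. ∎

For $K=N$ and equal loads, the theorem recovers a classical packing: a uniform permutation of $N$ points has on average $1/k$ cycles of length $k$.

## IV. Volume of the Achievable Region

The loads $G_k$ are usually not within a factor of two of each other. We handle their fluctuations in three ranges of $K$ and then combine the estimates. The parameters in (2) satisfy
$$ML/2\le\gamma\le2ML.\tag{5}$$

### A. Short, Intermediate, and Long Requests

For short requests, a certificate can be small on few more sizes than there are multiples of $d$. We prove this with Kneser's theorem, following its use for the Frobenius problem by Erdős and Graham [12]. The least non-divisor plays a similar role for subset sums [13].

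**Proposition IV.1:** *If $d\le K\le N/2+1$, then $\delta\le(CL/N)^\gamma$ for an absolute constant $C$.*

*Proof:* See Appendix C. ∎

In the intermediate range, we use the abundant short requests to average out the fluctuations of the other sizes. The conclusion survives the removal of some short requests.

**Proposition IV.2:** *For every $\beta\in(0,1/600]$ there are $N_\beta,c_\beta>0$ with the following property. Let $N\ge N_\beta$, $I=\lfloor\beta N\rfloor$, $20I\le K\le N-I$, and $M\ge1$. With probability at least $1-e^{-c_\beta MN}$, the cone $\mathcal C_K$ contains every $\boldsymbol y$ such that*
$$0\le y_1\le z_1,\qquad z_k/2\le y_k\le z_k\ \ (2\le k\le I),\qquad y_k=z_k\ \ (I<k\le K).\tag{6}$$

*Proof:* See Appendix D. ∎

For long requests, we spend the removable short requests on completing nearly full frames.

**Proposition IV.3:** *If $K>N/2+1$, then $\delta\le(CL/N)^\gamma$ for an absolute constant $C$.*

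*Proof:* See Appendix E. ∎

### B. The Volume Law

**Theorem IV.1:** *If $K<d$, then $\delta=0$. There are absolute constants $c_1,c_2,c_3>0$ such that, for all $M\ge1$ and $d\le K\le N$,*
$$\Big(\frac{c_1L}{N}\Big)^{\gamma}\le\delta\le\Big(\min\Big\{\frac{c_2L}{N},\,1-c_3\Big\}\Big)^{\gamma}.$$

*Sketch of proof:* The upper bound combines the three propositions with Theorem III.1. For the lower bound, we make scarce either the sizes not divisible by $d$, or the odd sizes that fit beside a long request. Appendix F gives the details. ∎

Thus, for $K\ge d$, we have $\log(1/\delta)\sim\gamma\log(N/L)$ whenever $L=o(N)$. If $K/N$ stays away from $0$ and $1$, then $\log(1/\delta)=\Theta(MN)$. The largest losses occur at the two ends of the range of $K$.

**Theorem IV.2:** *There is an absolute constant $C$ such that $\delta\le C/N^2$ for all $M\ge1$ and $K\le N$. For fixed $M$ and $N\to\infty$,*
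$$\delta\sim\binom{2M}{M+1}N^{-M-1}$$
*if $K\in\{N-1,N\}$, or if $K=2$ and $N$ is odd. In all other cases, $\delta=O_M(N^{-2M-1})$ uniformly in $K$.*

*Proof:* See Appendix G. ∎

For $M=1$ and $K=N$, the polytope $\mathcal P$ is the master knapsack polytope, and we obtain
$$\operatorname{Vol}\Big(\operatorname{conv}\Big\{\boldsymbol a\in\mathbb Z_{\ge0}^N:\sum_kka_k\le N\Big\}\Big)=\frac{N^N}{(N!)^2}\Big(1-\frac{1+o(1)}{N^2}\Big).$$

## V. Numerical Example

Consider $M=10$, $N=40$, $K=3$, and $\hat K=2$, a scenario simulated in [1]. Here $d=3$ and $\gamma=21$.

Neither $40$ nor $38$ is divisible by $3$, so every full configuration satisfies $2a_1+a_2\ge2$. Within the triangle $\{\boldsymbol a\ge0:a_1+2a_2+3a_3=40\}$, this inequality defines a quadrilateral with the integer vertices $(1,0,13)$, $(40,0,0)$, $(0,20,0)$, and $(0,2,12)$. This quadrilateral is therefore the convex hull of the full configurations, and
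$$\delta=\Pr\{39G_1+9G_2<G_3\}\le\frac{\mathbb E[G_3^{21}]}{21!\,39^{11}\,9^{10}}=\frac{\binom{30}{9}}{39^{11}\,9^{10}}<1.3\times10^{-20}.$$
The inequality drops the exponential factors from the densities of $G_1$ and $G_2$. By comparison, (1) certifies a fraction $0.8^{30}\approx0.0012$ of the simplex.

## VI. Conclusions

We determined the volume lost to indivisible transmissions in frame-based MEC, up to constant factors in $\delta^{1/\gamma}$, for every number of messages and every maximum request size that fits in a frame. The loss is $O(N^{-2})$ uniformly, and traffic balanced within a factor of two loses nothing. These results concern the finiteness of AoI and delay, and they do not give the optimal values of either. The exact exponential rate of $\delta$ when $K/N$ tends to a limit in $(0,1)$ remains open.

## Appendix A: Proof of Proposition III.1

*Necessity.* Queues with $\lambda_{m,k}=0$ stay empty. Hence, under a policy of finite cost, $\mathbb E\sum_{m,k}q_{m,k}(T+1)$ is bounded along a sequence $T\to\infty$. Since
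$$\frac1T\sum_{t\le T}\mathbb Ea_{m,k}(t)=\lambda_{m,k}-\frac{\mathbb Eq_{m,k}(T+1)}{T},$$
the vector $\bar{\boldsymbol\lambda}$ is a limit of points of $\mathcal P$, which is closed.

*Sufficiency.* Choose $T$ with $(1+\epsilon)(T-M)>T$, and divide time into blocks of $T$ frames. The first $M$ frames of each block upload the $M$ messages, one per frame. Every other frame independently draws a configuration of mean $(1+\epsilon)\bar{\boldsymbol\lambda}$, and offers each place of size $k$ to queue $(m,k)$ with probability $\lambda_{m,k}/\lambda_k$. The ages are bounded, and so is the AoI term.

Fix a queue of positive rate. Let $Q_n$ be its length at the start of block $n$, and let $A_n$ and $B_n$ count its arrivals and offered places in that block. Then $Q_{n+1}\le(Q_n-B_n)_++A_n$ and $\mathbb EB_n>\mathbb EA_n$. By independence,
$$\mathbb EQ_{n+1}^2\le\mathbb EQ_n^2+\mathbb E[A_n^2+B_n^2]-2\,\mathbb E[B_n-A_n]\,\mathbb EQ_n.$$
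Summing over $n$ bounds the time average of $\mathbb EQ_n$. Within the block the queue is at most $Q_n+A_n$, so the cost is finite.

*Volume.* The two conditions differ only on the boundary of a convex set, which has volume zero. Let $\boldsymbol\lambda$ be uniform on $\hat\mu(N)$, and put $s=N-\sum_kk\lambda_k$. The $MK$ numbers $k\lambda_{m,k}$, together with $s$, are distributed as $MK+1$ independent standard exponentials rescaled to have sum $N$. Hence $\bar{\boldsymbol\lambda}+s\boldsymbol e_1$ has the law of $(N/S)\boldsymbol z$.

If $\bar{\boldsymbol\lambda}\in\mathcal P$, padding every configuration with unit requests shows that $\bar{\boldsymbol\lambda}+s\boldsymbol e_1\in\mathcal C_K$. Conversely, a point of $\mathcal C_K$ with load $N$ lies in $\mathcal P$, and $\mathcal P$ is closed under decreasing coordinates within the orthant. This proves the formula for $\delta$. ∎

## Appendix B: Proofs of Proposition III.2 and Theorem III.1

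### A. Proof of (3)

By Farkas' lemma, there is a vector $\boldsymbol\varphi$ with $\boldsymbol\varphi\cdot\boldsymbol y<0$ and $\boldsymbol\varphi\cdot\boldsymbol a\ge0$ for every full configuration $\boldsymbol a$. Put $b=\max_k(-\varphi_k/k)>0$ and $\psi_k=(\varphi_k+bk)/(bN)$. Then $\boldsymbol\psi\ge0$ has a zero coordinate, $\boldsymbol\psi\cdot\boldsymbol a\ge1$ for every full configuration, and $\boldsymbol\psi\cdot\boldsymbol y<N^{-1}\sum_kky_k$. The function
$$g(n)=\min\Big\{1,\ \min\big\{\boldsymbol\psi\cdot\boldsymbol a:\boldsymbol a\in\mathbb Z_{\ge0}^K,\ \textstyle\sum_kka_k=n\big\}\Big\}$$
is a certificate with $g(k)\le\psi_k$ on $[K]$, so it satisfies (3).

### B. Proof of (4)

We use induction on $j+n$. If $n\ge2j$, apply the cases $(j,j)$ and $(j,n-j)$ to the right side of $f(n)\le f(j)+f(n-j)$. If $n<2j$, pairing $k$ with $n-k$ gives
$$\sum_{k=n-j}^jf(k)\ge\frac{2j-n+1}{2}f(n)=\frac{f(n)}{n}\sum_{k=n-j}^jk.$$
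This is the claim when $n-j\le1$. Otherwise, add the case $(n-j-1,n)$. ∎

### C. Proof of Theorem III.1

Let $g$ be a certificate, $f(k)=g(k)-k/N$, and $F(j)=\sum_{k\le j}f(k)$. Write $f^\pm$ for the positive and negative parts of $f$. Applying (4) with $n=N$ and with $n=j$ gives $F(j)\ge\frac{j+1}{2}f^+(j)$ for $j\le N$. Summation by parts yields
$$\sum_{k\le K}\frac{f(k)}k=\sum_{j\le K}\frac{F(j)}{j(j+1)}+\frac{F(K)}{K+1}\ge\frac12\sum_{k\le K}\frac{f^+(k)}k.$$
Equivalently, $\sum_kf^+(k)/k\ge2\sum_kf^-(k)/k$. If $b\le ky_k\le2b$ for all $k$, then $\sum_kf(k)y_k\ge0$. No certificate satisfies (3), so $\boldsymbol y\in\mathcal C_K$.

For $\bar{\boldsymbol\lambda}\neq0$, rescaling to load $N$ and applying Proposition III.1 proves achievability. The zero matrix is trivially achievable.

For sharpness, take $N=3$, $K=2$, and $\bar{\boldsymbol\lambda}=(1-3\epsilon,1+\epsilon)$. The total load is $3-\epsilon$, and the ratio of the two loads tends to $2$ as $\epsilon\to0$. Yet a frame holds at most one request of size $2$. ∎

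## Appendix C: Proof of Proposition IV.1

The claim is trivial for $K\ge N/4$ if $C\ge4$, so assume $K<N/4$. Put
$$i_0=\max\{\lfloor K/d\rfloor,\lfloor4K^2/N\rfloor\}\le K-1.$$
We use Kneser's theorem [14] in the following form. If $B$ is a nonempty subset of a finite abelian group and $\mathcal H$ is the stabilizer of the $n$-fold sumset $nB$, then $|nB|\ge n|B+\mathcal H|-(n-1)|\mathcal H|$.

First, we show that every certificate $g$ satisfies
$$\max_{k\in A}g(k)\ge\frac{i}{4K}\qquad\text{for all }A\subseteq[K]\text{ with }|A|=i>i_0.\tag{7}$$
Let $p\in[K]$ be a zero of $g$, so that $g$ vanishes on all multiples of $p$. Let $B\subseteq\mathbb Z/p\mathbb Z$ consist of $0$ and the residues of $A$. Then $|B|\ge i/\lceil K/p\rceil\ge ip/(2K)$. Since $\gcd A\le K/i<d$, the number $\gcd A$ divides $N$. Hence the residue of $N$ lies in the subgroup $\langle B\rangle$.

Take $n=\lfloor2p/|B|\rfloor\le4K/i$. If $B\not\subseteq\mathcal H$, then $|B+\mathcal H|\ge2|\mathcal H|$, and Kneser's theorem gives $|nB|\ge(n+1)|B|/2>p$, which is impossible. Thus $\langle B\rangle\subseteq\mathcal H\subseteq nB$. Some sum $s$ of at most $n$ elements of $A$ is therefore congruent to $N$ modulo $p$, and $s\le4K^2/i<N$. Now $1=g(N)\le g(s)\le n\max_Ag$, which proves (7). Similarly, $1\le(N\bmod p)\,g(1)$, so $g(1)\ge1/K$.

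Next, we discretize the certificates. Let $\mathcal T$ be obtained from $[K]$ by deleting the $i_0$ elements of $\{2,\dots,K\}$ with the smallest values of $g$. For $k\in\mathcal T$, put $\ell_k=\lceil\log_2(1/g(k))\rceil\ge0$. By (7) and $K!\ge(K/e)^K$,
$$\sum_{k\in\mathcal T}\ell_k\le\lceil\log_2K\rceil+\sum_{i=1}^K\Big(3+\log_2\frac Ki\Big)\le6K.$$
There are at most $2^K\binom{7K}{K}\le2^{8K}$ such pairs $(\mathcal T,\boldsymbol\ell)$.

Finally, if $\boldsymbol z\notin\mathcal C_K$, then (3) implies $\sum_{k\in\mathcal T}2^{-\ell_k}G_k<KS/N$ for one of these pairs. For a fixed pair, Markov's inequality bounds the probability of this event by
$$\mathbb E\exp\Big(\frac S2-\frac N{2K}\sum_{k\in\mathcal T}2^{-\ell_k}G_k\Big)\le2^{MK+1}\prod_{k\in\mathcal T}\Big(\frac{2^{\ell_k}K}{N}\Big)^{\alpha_k}\le2^{14MK}\Big(\frac KN\Big)^{1+M(K-i_0)}.$$
The last exponent is at least $\gamma-4MK^2/N$, and $(N/K)^{4MK^2/N}\le e^{4MK}$. Hence $\delta\le2^{22MK}e^{4MK}(K/N)^\gamma$, and (5) finishes the proof. ∎

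## Appendix D: Proof of Proposition IV.2

Constants in this appendix depend only on $\beta$, and $N$ is large. Put $J=2I\ge\beta N$. Let $w_k=1/\max\{k,J\}$ for $k\in[K]$, and let $w_k=0$ for all other integers $k$.

### A. A Deterministic Gap

We claim that every certificate satisfies
$$\sum_kg(k)w_k\ge\frac{K+J}{N}.\tag{8}$$
Let $p\le K\le N-I$ be a positive zero of $g$. Some multiple $p'$ of $p$ lies in $[N/4,N-I]$. Then $n=N-p'$ lies in $[I,3N/4]$, and $g(n)=1$ by subadditivity.

Put $\Phi(j)=\sum_{k\le j}g(k)$. By (4), $\Phi(j)\ge j(j+1)/(2N)$ for all $j\le K$. For $j\le10J$ we have the stronger bound $\Phi(j)\ge2j(j+1)/(3N)$. If $j\le n$, this follows from (4) and $n\le3N/4$. If $j>n$, then
$$\Phi(j)\ge\Phi(n)\ge\frac I2\ge\frac{280I^2}{N}\ge\frac{2j(j+1)}{3N}.$$
Since $10J\le K$, summation by parts gives
$$\sum_kg(k)w_k=\sum_{j=J}^K\frac{\Phi(j)}{j(j+1)}+\frac{\Phi(K)}{K+1}\ge\frac{K-J}{2N}+\frac{9J}{6N}+\frac K{2N},$$
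which is (8).

### B. A Likely Event

Put $X_k=G_k/M$, $\sigma=\beta/10$, and $R=\lceil1600/(\beta\sigma)\rceil$. Let $H$ be the largest power of two not exceeding $\sigma J$. For $s\in[R]$, put $n_s=H/2^s$, which is an even integer of order $N$. Let $v_k=w_k$ for $k>H$ and $v_k=0$ otherwise. We impose three conditions.

1. The total satisfies $\sum_kX_k\le K+\sigma N$.
2. For every $s\in[R]$, at least half of the integers $h\in(n_s,2n_s]$ satisfy $X_h\ge1/50$. Let $B_s$ consist of the first $n_s/2$ of them. Define a probability distribution by $\nu(h)=2/(Rn_s)$ for $h\in B_s$.
3. For every $n\in[N]$, we have $\big|\sum_k\nu(n-k)v_k(X_k-1)\big|\le\sigma/N$.

Bernstein's inequality [15, Theorem 2.8.2] states that independent standard exponentials $E_i$ satisfy
$$\Pr\Big\{\Big|\sum_ib_i(E_i-1)\Big|>t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_ib_i^2},\frac t{\max_i|b_i|}\Big\}\Big).$$
It shows that condition 1 fails with probability $e^{-\Omega(MN)}$.

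For $h\ge2$, we have $\Pr\{X_h<1/50\}\le(M/50)^M/M!\le16^{-M}$. Hence condition 2 fails with probability at most $\sum_s2^{n_s}16^{-Mn_s/2}\le R\,2^{-Mn_R}$.

Now condition on $X_1,\dots,X_H$, which determine $\nu$. Each sum in condition 3 involves at most $MN$ centered exponentials that are independent of these variables, with coefficients $O(1/(MN^2))$. Bernstein's inequality and a union bound give failure probability at most $2Ne^{-\Omega(MN)}$. Thus all three conditions hold with probability at least $1-e^{-c_\beta MN}$.

### C. Excluding All Certificates

Assume the three conditions, and suppose that some $\boldsymbol y$ satisfying (6) lies outside $\mathcal C_K$. By (3) and condition 1, some certificate has
$$Y\triangleq\frac1M\sum_kg(k)y_k<\frac KN+\sigma\le2.\tag{9}$$
For $h\in B_s$ we have $2\le h\le I$, so $y_h/M\ge X_h/(2h)\ge1/(200n_s)$. Therefore $\sum_h\nu(h)g(h)\le400Y/R\le800/R$. Also, $\sum_kv_kX_k\le2N/J\le2/\beta$. The product of these two bounds is at most $\sigma$.

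By (6), $y_k/M\ge v_kX_k$ for all $k$. Average the inequality $g(k)\ge g(k+h)-g(h)$ over $h\sim\nu$, and note that $K+H\le N$. Writing $*$ for convolution, we obtain
$$Y\ge\sum_kg(k)v_kX_k\ge\sum_{n\le N}g(n)\sum_k\nu(n-k)v_kX_k-\sigma\ge\sum_ng(n)(\nu*v)_n-2\sigma,$$
where the last step uses condition 3 and $0\le g\le1$.

The sequence $w$ has total variation $2/J$, and $\nu$ is supported on $[H]$. Hence
$$\|\nu*v-w\|_1\le\|v-w\|_1+\|\nu*w-w\|_1\le\frac HJ+\frac{2H}J\le3\sigma.$$
Together with (8), this gives $Y\ge(K+J)/N-5\sigma\ge K/N+5\sigma$, contradicting (9). ∎

## Appendix E: Proof of Proposition IV.3

Take $\beta=2^{-19}$ and $I=\lfloor\beta N\rfloor$. If $L>I$ or $N<N_\beta$, the claim is trivial for a large enough $C$. Assume otherwise, and put $K'=N-I<K$.

First, we pack all requests longer than $K'$. A request of size $N$ fills a frame by itself. A request of size $N-i$, with $\max\{L-1,1\}\le i<I$, leaves a gap of $i$ slots. We fill this gap with one of the following patterns:

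- $i$ unit requests, with weight $G_1/i$;
- if $i\ge2$, one request of size $i$, with weight $G_i/2$;
- for $2\le j\le i/2$, two requests of sizes $j$ and $i-j$, with weight $\min\{G_j,G_{i-j}\}/2$.

There are $\lfloor i/2\rfloor+1$ patterns, and no size occurs in two of them. Let $U_i$ be their total weight. A pattern drawn in proportion to its weight contains on average at most $G_k/U_i$ requests of size $k\le i$.

Multiply the mean configuration for each gap $i$ by $z_{N-i}$, and add the results, including $z_N\boldsymbol e_N$ if $K=N$. We obtain $\boldsymbol b\in\mathcal C_K$ with $b_k=z_k$ for $k>K'$, with $b_k=0$ for $I\le k\le K'$, and with
$$b_k\le G_k\sum_{i\ge k}\frac{z_{N-i}}{U_i}\qquad(k<I).\tag{10}$$
Here and below, $i$ ranges over the gaps just listed.

Next, put $W_i=\sum_{N-2i<k\le K}G_k$, and suppose that every gap satisfies
$$U_i\ge8iW_i/N.\tag{11}$$
We have $z_{N-i}\le2G_{N-i}/N$, and $W_i$ is nondecreasing in $i$. So the gaps in $[n,2n)$ contribute at most $1/(4n)$ to the sum in (10). Summing over $n=k,2k,4k,\dots$ gives
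$$\sum_{i\ge k}\frac{z_{N-i}}{U_i}\le\frac1{2k}.\tag{12}$$
This uses (11) only for $i\ge k$. Hence $\boldsymbol z-\boldsymbol b$ satisfies (6) with $K'$ in place of $K$. On the event of Proposition IV.2 for the first $K'$ coordinates, it follows that $\boldsymbol z\in\mathcal C_K$.

Then, we bound the probability that (11) fails. The weights for gap $i$ are independent of each other and of $W_i$. For any $\theta>0$, Markov's inequality gives
$$\Pr\{\theta U_i<W_i/2\}\le2^{2iM}\Big(\frac i\theta\Big)^{M+1}\Big(2\Big(\frac2\theta\Big)^M\Big)^{\lfloor i/2\rfloor}\le2^{5iM}\theta^{-1-Mn},\tag{13}$$
where now $n=\lfloor i/2\rfloor+1$. Taking $\theta=N/(16i)$ and using $i\le2n$, we see that (11) fails with probability at most
$$t_n\triangleq(2^{15}n/N)^{1+Mn}.$$
Each $n$ comes from at most two gaps and satisfies $\lceil L/2\rceil\le n\le I$. For $n<I$ we have $t_{n+1}/t_n\le2(e/16)^M<1/2$. The total failure probability is therefore at most $4t_{\lceil L/2\rceil}\le(2^{16}L/N)^\gamma$.

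Finally, (5) and $e^{-t}\le1/t$ give $e^{-c_\beta MN}\le(2L/(c_\beta N))^\gamma$. Adding the two bounds proves the proposition. ∎

## Appendix F: Proof of Theorem IV.1

If $K<d$, then every $(N/k)\boldsymbol e_k$ is a full configuration, so $\mathcal C_K$ is the whole orthant and $\delta=0$. Assume $K\ge d$.

### A. Lower Bound

We choose a set $\mathcal T\subseteq[L]$ and a size $k^*\in[K]\setminus\mathcal T$.

- If $K\le N/2+1$, let $\mathcal T$ be the sizes not divisible by $d$, and let $k^*=d$. Every full configuration contains a size in $\mathcal T$, because $d\nmid N$.
- If $K>N/2+1$, let $\mathcal T$ be the odd numbers in $[L]$, let $r=\max\mathcal T\ge L-1$, and let $k^*=N-r$. Since $L<N/2$, we have $L<k^*\le K$. A full configuration containing $k^*$ has other parts summing to the odd number $r$, so it contains a size in $\mathcal T$.

In both cases $\sum_{k\in\mathcal T}\alpha_k=\gamma$, and every full configuration satisfies $\sum_{k\in\mathcal T}a_k\ge k^*a_{k^*}/N$. Therefore $\boldsymbol z\in\mathcal C_K$ requires $\sum_{k\in\mathcal T}G_k/k\ge G_{k^*}/N$.

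This fails if $G_{k^*}\ge ML$ and $G_k<Mk/N$ for all $k\in\mathcal T$. We have $\Pr\{G_{k^*}\ge ML\}\ge e^{-ML}$ and $\Pr\{G_k<t\}\ge e^{-t}(t/\alpha_k)^{\alpha_k}$. Since $\alpha_k\le2M$,
$$\delta\ge e^{-2ML}\prod_{k\in\mathcal T}\Big(\frac k{2N}\Big)^{\alpha_k}\ge e^{-2ML}\Big(\frac{L!}{L^L}\Big)^{2M}\Big(\frac L{2N}\Big)^\gamma\ge\Big(\frac{L}{2e^8N}\Big)^\gamma.$$

### B. Upper Bound

Propositions IV.1 and IV.3 give $\delta\le(c_2L/N)^\gamma$. It remains to prove $\delta\le(1-c_3)^\gamma$ when $L>N/(2c_2)$.

Take $\beta=\min\{1/600,1/(40c_2)\}$. For $N$ larger than an absolute constant, Proposition IV.2 applies with $\boldsymbol y=\boldsymbol z$. It gives $\delta\le e^{-c_\beta MN}\le e^{-c_\beta\gamma/2}$.

Only finitely many pairs $(N,K)$ remain. By Theorem III.1, $\boldsymbol z\in\mathcal C_K$ whenever all $G_k$ lie in $[3M/4,3M/2]$. This event has positive probability for every $M$, and its complement has probability $O(e^{-cM})$ by Bernstein's inequality. Thus $\delta\le e^{-c'M}$ for all $M$ and all these pairs, with some $c'>0$. Since $\gamma=O(M)$ here, the proof is complete. ∎

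## Appendix G: Proof of Theorem IV.2

We may assume $K\ge d$. For any fixed $j\le\gamma$, Theorem IV.1 and $L\le2\gamma$ give
$$\delta\le N^{-j}(2c_2\gamma)^j(1-c_3)^{\gamma-j}=O_j(N^{-j}).$$
The choice $j=2$ proves the uniform bound. The choice $j=2M+1$ covers every case except $\gamma=M+1$. By (2), this exception requires $K=d=2$ or $K\in\{N-1,N\}$.

Let $\rho(t)=\Pr\{G_1<tG_2\}$. By dominated convergence, as $t\to0$,
$$\rho(t)\sim\frac{\mathbb E[G_2^{M+1}]}{(M+1)!}\,t^{M+1}=\binom{2M}{M+1}t^{M+1}.$$
If $K=2$ and $N$ is odd, then $\mathcal C_2$ is generated by $(N,0)$ and $(1,(N-1)/2)$. Hence $\delta=\rho(1/(N-1))$.

Now let $K\ge N-1$. Every full configuration satisfies $a_1\ge a_{N-1}$, so $\delta\ge\rho(1/(N-1))$.

For the matching upper bound, fix $\eta\in(0,1)$ and an integer $n_1\ge1/\eta$. Use the construction of Appendix E, requiring (11) only for $i\ge2$. Require in addition that $z_{N-i}/U_i\le\eta/(2n_1)$ for $2\le i<n_1$. The first requirement fails with probability at most $4t_2$. The second fails with probability $O_{M,\eta}(N^{-2M-1})$, by (13) with $\theta=\eta N/(8n_1)$.

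When both requirements hold, (12) still gives $b_k\le z_k/2$ for $2\le k\le I$. The gap $i=1$ uses exactly $z_{N-1}$ unit requests. Applying (12) with $k=n_1$, we get
$$b_1\le z_{N-1}+G_1\Big(\frac\eta2+\frac1{2n_1}\Big)\le z_{N-1}+\eta G_1.$$
Thus $\boldsymbol z-\boldsymbol b$ satisfies (6), with $K'$ in place of $K$, as soon as $(1-\eta)G_1\ge z_{N-1}$. Proposition IV.2 now yields
$$\delta\le\rho\Big(\frac1{(1-\eta)(N-1)}\Big)+O_{M,\eta}(N^{-2M-1}).$$
Letting $N\to\infty$ and then $\eta\to0$ proves the theorem. ∎
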